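# Recovery from Overlap in Linear Time for Teams of Omnidirectional Polytopes with Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barrier functions built on the minimum distance keep disjoint polytopes apart. They give no guarantee once two polytopes overlap, and their safety guarantee assumes that a quadratic program (QP) is feasible. We extend the duality-based QP of Thirugnanam, Zeng and Sreenath to overlapping states without changing its safe set. For control affine dynamics, if the new QP is feasible, then separated pairs stay separated and all other pairs separate before a prescribed deadline, whatever the cost. For speed-limited, velocity-controlled omnidirectional robots and at most one fixed obstacle, we prove feasibility at every state where the reference points of the bodies are distinct. The deadline is proportional to the sum of the sizes of the bodies. For fixed dimension, aspect ratio and speed limits, a topological argument shows that no safe feedback law, understood in Filippov's sense, meets a deadline of smaller order on these states. The optimal deadline for $N$ such robots of equal size is therefore $\Theta(N)$.

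## I. Introduction

### A. Motivation

The polytopes in a safety filter often include a buffer around the hardware. A push or a localization update can make two of them overlap. The filter should then restore separation quickly, without driving other robots into each other. This paper constructs such a filter and determines how fast recovery can be.

### B. Related Work

*1) Control Barrier Functions:* A control barrier function (CBF) turns safety into a constraint on the input [2]. If the constraint can also be met outside the safe set, it makes that set attractive [3], even in finite time [4]. Nonsmooth CBFs (NCBFs) are treated in [5]. These results presuppose a suitable input. For a team, the difficulty is to find one bounded input that serves all pairs.

*2) Obstacle Avoidance between Polytopes:* Thirugnanam, Zeng and Sreenath [1] use duality to impose an NCBF constraint on the minimum distance. Their Theorem 1 gives safety for any cost, assuming a safe initial state and a feasible QP. They point out that their controller does not recover from overlap. Their later work [6] treats strongly convex regions, again from separated initial states. Smooth approximations of the signed distance appear in [9], [10].

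The closest work on recovery is that of Chen et al. [7]. They use the exact signed distance between a planar robot and static polygons and demonstrate recovery in simulation. Their method covers unicycles and several obstacles, but its safety theorem assumes that the NCBF condition can be met. Section IV shows that this can fail for two rectangles. The extension in [8] requires one strictly convex body in each pair. We know of no earlier proof of joint feasibility, or bound on the recovery time, for a team of overlapping polytopes.

Several of our tools are borrowed. We measure overlap by a rounded version of the growth distance of Ong and Gilbert [11]. Scaling factors of this kind were used as CBFs in [12]. Separating bodies by dilating their positions is classical, see [13]. The chain construction in Appendix A is modeled on the width functions of Alberti, Csörnyei and Preiss [14], with radii in the spirit of Cartan's covering lemma. The lower bound adapts the collinearity obstruction known for configuration spaces of disks [15].

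### C. Contributions

- We give a QP for overlapping polytopes in any dimension. For control affine systems, its feasibility implies pairwise safety and recovery by a deadline (Theorem 1(a)). The initial state need not be safe.
- For omnidirectional robots and at most one fixed obstacle, we prove that the QP is strictly feasible whenever the reference points are distinct (Theorem 1(b)). Both hypotheses of [1, Thm. 1] are thus removed for this class, apart from that exceptional set. The deadline is independent of the initial state and of the number of facets.
- Among safe feedback laws with Filippov solutions, we show that the exceptional set has the least possible dimension. The deadline is optimal up to a factor depending only on the dimension, the aspect ratio and the ratio of the speed bounds (Theorem 2).

## II. Background

Consider $N\ge2$ bodies in $\mathbb R^l$, $l\ge2$, whose stacked state obeys

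$$\dot x=f(x)+g(x)u,\qquad x\in\mathcal X,\quad u\in\mathcal U. \tag{1}$$

Here $\mathcal X\subset\mathbb R^n$ is open, $f$ and $g$ are continuous, and $\mathcal U$ is compact and convex. We assume that, on bounded time intervals, each trajectory stays in a compact subset of $\mathcal X$. Superscripts index bodies, $\|\cdot\|$ is the Euclidean norm, and $B$ is the closed unit ball.

### A. Closed-loop Trajectories

Let a vector field be measurable and locally bounded on an open set. Its Filippov map assigns to $x$ the closed convex hull of the limiting values of the field at $x$, ignoring null sets. This map is upper semi-continuous with nonempty, compact, convex values. A Filippov solution is an absolutely continuous solution of the resulting differential inclusion. Solutions exist locally and can be continued until they leave every compact subset of the domain [16, §7].

### B. Minimum Distance between Polytopes

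Body $i$ occupies the convex hull $\mathcal P^i(x)$ of finitely many points $p^i_a(x)$ and has a reference point $c^i(x)$. These points are $C^1$ in $x$, and

$$c^i(x)+r^iB\subset\mathcal P^i(x)\subset c^i(x)+R^iB$$

for constants $0\le r^i\le R^i$. The bodies may rotate and deform. As in [1], fix a margin $\epsilon>0$. Define the sizes, the total size and the aspect ratio by

$$m^i=R^i+\frac\epsilon2,\qquad L=\sum_i m^i,\qquad \kappa=\max_i\frac{m^i}{r^i+\epsilon/2}.$$

We omit the superscript $ij$ when discussing one pair. Put $c=c^i-c^j$. List the vectors $(p^j_{a'}-c^j)-(p^i_a-c^i)$ as $e_1,e_2,\dots$, and let $E$ be their convex hull. The distance between the two bodies is $d=\operatorname{dist}(c,E)$, and

$$(r^i+r^j)B\subset E\subset(R^i+R^j)B. \tag{2}$$

### C. Nonsmooth Control Barrier Functions

The safe set is

$$\mathcal S=\{x: d^{ij}(x)\ge\epsilon\text{ for all }i<j\}.$$

The controller of [1] protects this set through an inequality for $d^2$. It amounts to a bound of the type

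$$\dot d\ge-\alpha(d-\epsilon), \tag{3}$$

where $\alpha$ is of class $\mathcal K$. We retain (3) for safe pairs. Since $d$ vanishes identically on overlapping states, unsafe pairs need a different quantity.

## III. NCBFs for Overlapping Polytopes

### A. Primal Approach

Define the scaling factor

$$\gamma=\min\{s\ge0: c\in s(E+\epsilon B)\}=\max_{\|y\|=1}\frac{y^Tc}{\max_k y^Te_k+\epsilon}. \tag{4}$$

It is computed by a second-order cone program. We have $\gamma\ge1$ exactly when $d\ge\epsilon$, and $\gamma=0$ exactly when $c^i=c^j$. For $0\le\delta<1$, let

$$\mathcal X_\delta=\{x:\gamma^{ij}(x)>\delta\text{ for all }i<j\}.$$

Thus $\mathcal X_0$ consists of all states with distinct reference points. On $\mathcal X_0$, put

$$\sigma=\min\{\gamma,1\},\qquad z=\operatorname{proj}_E(c/\sigma),\qquad \nu=\frac{c/\sigma-z}{\max\{d,\epsilon\}}.$$

Since $c/\gamma$ is at distance $\epsilon$ from $E$, the vector $\nu$ has unit length. For a safe pair, it is the direction of the separating vector used in [1].

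**Lemma 1.** The functions $d,\gamma$ are locally Lipschitz, and $z,\nu$ are continuous on $\mathcal X_0$. Moreover,

$$\nu^Tc\ge\frac{\|c\|}{\kappa},\qquad \gamma\ge\frac{\|c\|}{m^i+m^j},\qquad d-\epsilon\ge\|c\|-(m^i+m^j). \tag{5}$$

*Proof.* The set $E$ is locally Lipschitz in the Hausdorff metric, and the denominator in (4) is at least $\epsilon$. This gives the Lipschitz claims. Projection onto a compact convex set is continuous in the point and the set, so $z$ and $\nu$ are continuous.

Write $c/\sigma=z+d'\nu$ with $d'\ge\epsilon$. The point $z$ maximizes $\nu^Te$ over $e\in E$. Hence (2) gives

$$\frac{\nu^Tc}{\|c\|}\ge\frac{r^i+r^j+d'}{R^i+R^j+d'}\ge\frac{r^i+r^j+\epsilon}{R^i+R^j+\epsilon}\ge\frac1\kappa.$$

The other two inequalities follow from the outer inclusion in (2). ∎

### B. Dual Formulation

Choose a deadline $T>0$ and an exponent $\theta\in(0,1]$. On $\mathcal X_0$, define the overlap $b\in[0,1)$ and the required opening speed $\beta$ by

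$$b=\sqrt{1-\sigma^\theta},\qquad 
\beta=\begin{cases}-\alpha(d-\epsilon),&\gamma\ge1,\\[4pt] \dfrac{2}{\theta T}\,\gamma^{-\theta}\,(\nu^Tc)\,b,&\gamma<1.\end{cases} \tag{6}$$

A pair is safe exactly when $b=0$. Both branches of $\beta$ tend to zero as $\gamma\to1$, so $\beta$ is continuous.

Let $\dot c$ and $\dot e_k$ denote derivatives along (1), which are affine in $u$. For $Q\succ0$ and $M\ge0$, the filter is

$$\begin{aligned}
\min_{u\in\mathcal U,\ \{w^{ij}\}}\quad&\|u-u^{nom}(x)\|_Q^2\\
\text{s.t.}\quad&\nu^T(\dot c-\sigma\dot e_k)+w^T(z-e_k)\ge\beta,\\
&\|w\|_\infty\le M,\qquad\text{for every pair and every }k.
\end{aligned} \tag{7}$$

This program is convex, and it is a QP when $\mathcal U$ is a polytope. The multiplier $w\in\mathbb R^l$ plays the role of the dual rates $\dot\lambda$ in [1]. Write $\mathcal F(x)$ for the set of feasible inputs.

**Lemma 2.** Let $x(\cdot)$ be absolutely continuous in $\mathcal X_0$, with $\dot x\in f(x)+g(x)\mathcal F(x)$ almost everywhere. For each pair and almost all $t$, inequality (3) holds if $\gamma>1$, and $\dot b\le-1/T$ holds if $\gamma<1$.

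*Proof.* By Lemma 1, it suffices to consider a time $t$ at which $x,d,\gamma$ are differentiable and the inclusion holds. Choose convex weights $\mu_k$ with $\sum_k\mu_ke_k(t)=z(t)$. Keep these weights fixed and set $e_\mu(\tau)=\sum_k\mu_ke_k(\tau)$. Averaging the constraints of (7) eliminates $w$:

$$\nu^T(\dot c-\sigma\dot e_\mu)\ge\beta. \tag{8}$$

Suppose $\gamma(t)>1$. The nonnegative function $\|c(\tau)-e_\mu(\tau)\|-d(\tau)$ vanishes at $t$, so its derivative vanishes there. Thus $\dot d=\nu^T(\dot c-\dot e_\mu)\ge\beta$.

Suppose $\gamma(t)<1$. The function $\|c(\tau)/\gamma(\tau)-e_\mu(\tau)\|$ is at least $\epsilon$ and equals $\epsilon$ at $t$. Setting its derivative to zero and using (8) gives

$$(\nu^Tc)\frac{\dot\gamma}{\gamma}=\nu^T(\dot c-\gamma\dot e_\mu)\ge\beta.$$

Therefore $\dot b=-\theta\gamma^{\theta-1}\dot\gamma/(2b)\le-1/T$. ∎

**Remark 1.** For a safe pair at a given state, any input that satisfies (3) with the right derivative also satisfies that pair's constraints in (7), once $M$ is large enough. To see this, put $q_k=\nu^T(\dot c-\dot e_k)$. The right derivative of $d$ is at most $\sum_k\mu_kq_k$ for all convex weights representing $z$. By linear programming duality, the least such sum equals $\max_w\min_k[q_k+w^T(z-e_k)]$.

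We prove feasibility for the following class of systems.

**Assumption 1 (Omnidirectional robots).** There is $V>0$ with the following property. For every state and all vectors $v^i$ with $v^1=0$ and $\|v^i\|\le V$, some $u\in\mathcal U$ gives $\dot c^i=\dot p^i_a=v^i$ for all $i,a$.

Body 1 may be a fixed obstacle. The robots may have further inputs, such as angular velocities, and (7) is free to use them.

By (5), a uniform dilation $\dot c^i=\lambda(c^i-c^1)$ opens every pair. However, the speed limit makes $\lambda$ small for a widely spread team, and recovery takes time $\lambda^{-1}\log(1/\gamma)$, which is unbounded on $\mathcal X_0$. The next lemma gives a bounded motion that each nearby pair sees as almost a dilation, with a rate that grows as the pair gets closer.

**Lemma 3.** Let $c^1,\dots,c^N$ be distinct and let $0<\theta\le1/25$. There are vectors $v^i$, with $v^1=0$ and $\|v^i\|\le33\sqrt l\,L$, such that every pair satisfies one of the following.

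- *Near case:* for some $\lambda\ge\big(\frac{m^i+m^j}{4\|c\|}\big)^{\theta}$,
$$\|v^i-v^j-\lambda c\|\le\tfrac{25}{2}\,\theta\sqrt l\,\lambda\|c\|.$$
- *Far case:* $\|c\|>2(m^i+m^j)$ and $\|v^i-v^j\|\le4\sqrt l\,\|c\|$.

*Proof.* See Appendix A. ∎

**Theorem 1 (Safety and recovery).**

(a) Suppose (7) is feasible on $\mathcal X_\delta$ for some $\delta\in[0,1)$. Use any measurable feedback $u(x)\in\mathcal F(x)$ on $\mathcal X_\delta$, obtained from any cost. Every maximal Filippov solution starting in $\mathcal X_\delta$ is defined on $[0,\infty)$, and every pair satisfies

$$b(t)\le\max\Big\{0,\ b(t_0)-\frac{t-t_0}{T}\Big\},\qquad t\ge t_0\ge0. \tag{9}$$

In particular, a pair that is safe at some time remains safe, no overlap $b$ increases, and $x(t)\in\mathcal S$ for all $t\ge T$.

(b) Let Assumption 1 hold, and choose

$$\theta=\frac1{25\kappa\sqrt l},\qquad T\ge\frac{4000\,\kappa\,l\,L}{V},\qquad \alpha(s)\ge\frac{Vs}{4L}\quad(s\ge0). \tag{10}$$

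At every $x\in\mathcal X_0$, some admissible input satisfies all barrier constraints of (7) strictly. Hence (a) holds with $\delta=0$. If $u^{nom}$ is continuous, the optimal input is continuous on $\mathcal X_0$.

*Proof.* See Appendix B. ∎

### C. Limits on Recovery by Feedback

Let $\mathcal X=\mathbb R^{lN}\times\mathcal Y$. The first factor holds the reference points, and the open set $\mathcal Y$ holds the remaining states. Consider any measurable, locally bounded closed-loop vector field on an open set $\Omega\subset\mathcal X$ with $\|\dot c^i\|\le\bar V$ for all $i$. It need not come from a barrier function.

Call a state *$T$-recoverable* if it lies in $\Omega$ and every maximal Filippov solution from it is defined on $[0,T]$ and has $x(T)\in\mathcal S$.

**Theorem 2 (Lower bounds).** Suppose $\mathcal S\subset\Omega$, and every maximal Filippov solution starting in $\mathcal S$ is defined and stays in $\mathcal S$ on $[0,T]$.

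(a) The set of states that are not $T$-recoverable has Hausdorff dimension at least $n-l$.

(b) If every state of $\mathcal X_0$ is $T$-recoverable, then

$$T\ge\frac{L}{2\kappa\bar V}.$$

*Proof.* See Appendix C. ∎

The set $\mathcal X\setminus\mathcal X_0$ excluded in Theorem 1(b) has dimension exactly $n-l$. Under Assumption 1 and the speed bound $\bar V$, the infimum $T^*$ of the deadlines that safe feedback can meet on $\mathcal X_0$ satisfies

$$\frac{L}{2\kappa\bar V}\le T^*\le\frac{4000\,\kappa\,l\,L}{V}.$$

For fixed $l$, $\kappa$ and $\bar V/V$, this is, up to a constant, the time needed to travel along all the bodies placed in a row.

## IV. Examples

The examples are computed by hand. No simulations are reported.

### A. Two Overlapping Rectangles

Take two parallel $1\,\mathrm m\times0.1\,\mathrm m$ rectangles, the size of the sofa arms in [1], with reference points at their centers. One is fixed, and the other translates at speed at most $V=0.3\,\mathrm{m/s}$. Let $\epsilon=0.015\,\mathrm m$. Then $E=[-1,1]\times[-0.1,0.1]$.

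Consider $c=(c_1,0)$ with $0<c_1<0.9$. Near this state the minimum distance is zero, and the signed distance is $|c_2|-0.1$. The generalized gradient of the latter contains zero. Its NCBF condition [7, Thm. 1] demands a positive rate for every generalized gradient, so no input satisfies it.

In contrast, $\gamma=c_1/1.015$ and $\nu=(1,0)$. With $\theta=1$, the barrier constraints of (7) reduce to

$$\dot c_1\ge\frac{2.03}{T}\sqrt{1-\gamma}.$$

More generally, $\theta=1$ gives $\beta\le2L/T$ at every $c\ne0$, and $L<1.02\,\mathrm m$. The input $\dot c=V\nu$ is therefore feasible with $T=7\,\mathrm s$. By Theorem 1(a), the margin is restored within seven seconds from every $c\ne0$.

### B. A Crowded Start

Take $N=K^2$ planar robots of size $m$, each able to translate at speed $V$, whose reference points are pairwise closer than $\epsilon$. Assign them constant velocities from a $K\times K$ grid of spacing $\sqrt2V/(K-1)$ centered at zero. Each $\gamma(t)$ is convex and starts below one, so a pair stays safe once it becomes safe. All pairs are safe by time $3m\sqrt N/V$.

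The proof of Theorem 2(b) finds its slow trajectory among initial states of this kind. The linear lower bound thus reflects the requirement that one feedback law serve all initial states. Each of these states has a faster open-loop solution when $N$ is large.

### C. Discussions

*1) Dynamics:* Theorem 1(a) applies to any system (1) for which (7) is feasible. Theorem 1(b) does not cover unicycles or force-controlled robots.

*2) Several fixed obstacles:* A translating square wedged between two fixed walls can receive opposite normals, which makes (7) infeasible. The restriction to one fixed body therefore cannot simply be dropped.

*3) Constants and memory:* The constants in (10) are not optimized, and we do not determine the sharp dependence on $\kappa$ and $l$. The cost may ask for faster recovery without affecting the guarantee. Theorem 2 does not cover controllers with discrete memory or resets.

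## V. Conclusion

We extended the duality-based safety filter for polytopes to overlapping states. For omnidirectional robots and at most one fixed obstacle, it is feasible whenever the reference points are distinct, keeps safe pairs safe, and separates all others in time proportional to the total size of the team. For fixed dimension, aspect ratio and speed limits, this order is optimal among safe feedback laws with Filippov solutions. Nonholonomic and force-controlled teams are left for future work.

## Appendix

### A. Proof of Lemma 3

We first build a motion that dilates the crowded parts of the configuration at one scale. We then add these motions over all scales.

*1) Linked pairs.* For $A\subset\mathbb R^l$, let $m(A)=\sum_{i:\,c^i\in A}m^i$. For $s>0$, define

$$\rho^i(s)=\max\{t\ge0:\ t\le s\,m(c^i+tB)\}.$$

The maximum exists because $t\mapsto m(c^i+tB)$ is bounded and nondecreasing. The definition gives

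$$sm^i\le\rho^i(s)\le sL,\qquad \rho^i(8s)\ge8\rho^i(s). \tag{11}$$

Call $i,j$ *$s$-linked* if $\|c^i-c^j\|\le\max\{\rho^i(s),\rho^j(s)\}$. A linked pair stays linked as $s$ increases. A pair that is not $s$-linked satisfies

$$\|c^i-c^j\|>s(m^i+m^j)/2. \tag{12}$$

*2) One scale.* We claim that for each $s>0$ there are vectors $\phi^i(s)$ such that:

- (i) $\phi^i(s)-\phi^j(s)=c^i-c^j$ for every $s$-linked pair;
- (ii) $\|\phi^i(s)-\phi^j(s)\|_\infty\le3\|c^i-c^j\|$ for every pair;
- (iii) $\phi^i(s)\in[0,\rho^i(8s)]^l$.

Give a step from $i$ to $j$ the cost zero if the pair is $s$-linked, and $2\|c^i-c^j\|$ otherwise. Let $\Delta(i,j)$ be the least total cost of a chain of steps from $i$ to $j$. This is a pseudometric. For each coordinate $a$, set

$$\psi^i_a=\min_j\big[c^j_a+\Delta(i,j)\big],\qquad \phi^i_a=c^i_a-\psi^i_a.$$

The triangle inequality gives $|\psi^i_a-\psi^j_a|\le\Delta(i,j)$, which proves (i) and (ii). The choice $j=i$ gives $\phi^i_a\ge0$.

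For the upper bound in (iii), take a minimizing $j$ and an optimal chain from $i$ to $j$. Let $G$ be the total Euclidean length of its unlinked steps. Then

$$0\le\phi^i_a\le\|c^i-c^j\|-2G. \tag{13}$$

By the definition of $\rho$, the endpoints of each linked step lie in a closed ball $A$ of radius at most $s\,m(A)$. Let $Z$ be the union of these balls, the segments of the unlinked steps, and $\{c^i\}$. This set is compact and connected, and it contains $c^j$. Put $D=\max_{y\in Z}\|y-c^i\|$. By (13), $\phi^i_a\le D$ and $G\le D/2$.

The map $y\mapsto\|y-c^i\|$ sends $Z$ onto $[0,D]$. The images of the segments have measure at most $G$. The images of the balls therefore cover measure at least $D/2$. The image of each ball $A$ is a closed interval of length at most $2s\,m(A)$.

Take a minimal subfamily of these intervals with the same union, and order it by left endpoints. By minimality, the odd-numbered intervals are pairwise disjoint, and so are the even-numbered ones. One of the two classes has total length at least $D/4$. The corresponding balls are disjoint and lie in $c^i+DB$. Hence

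$$D/4\le2s\,m(c^i+DB).$$

This gives $D\le\rho^i(8s)$ and proves (iii).

*3) All scales.* Put $\eta=8^\theta-1$. Convexity and $8^{1/25}<1.1$ give $\eta\le5\theta/2\le1/10$. Define

$$s_q=4\cdot8^{-q},\qquad a_0=1,\qquad a_q=\eta(1+\eta)^{q-1}\quad(q\ge1),$$

$$\tilde v^i=\sum_{q\ge0}a_q\phi^i(s_q),\qquad v^i=\tilde v^i-\tilde v^1.$$

By (iii) and (11), every coordinate of $\tilde v^i$ is nonnegative and at most

$$32L\sum_{q\ge0}a_q8^{-q}=32L\Big(1+\frac{\eta}{7-\eta}\Big)\le33L.$$

Thus $v^1=0$ and $\|v^i\|\le33\sqrt l\,L$.

Fix a pair. Let $p$ be the largest index for which it is $s_p$-linked, with $p=-1$ if there is none. This index is finite by (11), since $c\ne0$. Write $\chi_q=\phi^i(s_q)-\phi^j(s_q)$. Then

$$\chi_q=c\ \ (q\le p),\qquad \|\chi_{p+1}\|_\infty\le3\|c\|,\qquad \|\chi_q\|_\infty\le8^{-(q-p-2)}\|c\|\ \ (q\ge p+2). \tag{14}$$

The first two statements are (i) and (ii). For the third, (iii) and (11) give

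$$\|\chi_q\|_\infty\le\max\{\rho^i(s_{q-1}),\rho^j(s_{q-1})\}\le8^{-(q-p-2)}\max\{\rho^i(s_{p+1}),\rho^j(s_{p+1})\},$$

and the last maximum is smaller than $\|c\|$ because the pair is not $s_{p+1}$-linked.

If $p=-1$, then (12) gives $\|c\|>2(m^i+m^j)$, and (14) gives

$$\|v^i-v^j\|_\infty\le\Big(3+\frac{8\eta}{7-\eta}\Big)\|c\|\le4\|c\|.$$

This is the far case.

If $p\ge0$, put $\lambda=\sum_{q\le p}a_q=(1+\eta)^p=8^{p\theta}$. Inequality (12) at $s_{p+1}$ gives $8^p>(m^i+m^j)/(4\|c\|)$, which is the required bound on $\lambda$. By (14),

$$\|v^i-v^j-\lambda c\|_\infty\le\eta\lambda\Big(3+\frac{8(1+\eta)}{7-\eta}\Big)\|c\|\le5\eta\lambda\|c\|\le\tfrac{25}{2}\theta\lambda\|c\|.$$

Passing to the Euclidean norm gives the near case. ∎

### B. Proof of Theorem 1

*1) Filippov solutions obey the constraints.* By Lemma 1, the constraints of (7) are continuous in $x$ and affine in $(u,w)$. These variables range over a fixed compact convex set. Hence $\mathcal F$ has compact convex values and a closed graph over $\mathcal X_\delta$.

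Every limiting value of the closed-loop field at $x$ therefore lies in the compact convex set $f(x)+g(x)\mathcal F(x)$. The same is true of the Filippov map, so Lemma 2 applies to every Filippov solution.

*2) Safety and recovery.* The function $b(t)$ is continuous, and it is locally absolutely continuous where it is positive. Suppose $b(t)>0$ and $t_0<t$. If $b$ had a zero in $[t_0,t]$, Lemma 2 would force it to decrease after its last zero, which is impossible. Thus $b>0$ on $[t_0,t]$, and integrating $\dot b\le-1/T$ proves (9). Since $b(0)<1$, we have $b(t)=0$ for $t\ge T$.

By (9), each $\sigma^{ij}$ is nondecreasing, so each $\gamma^{ij}$ stays bounded away from $\delta$. Together with the standing assumption on (1), this keeps the solution in a compact subset of $\mathcal X_\delta$ on bounded time intervals. Maximal solutions are therefore defined on $[0,\infty)$. This proves (a).

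*3) Feasibility.* Fix $x\in\mathcal X_0$ and take the vectors of Lemma 3. Put $K=V/(33\sqrt l\,L)$. By Assumption 1, some input $\bar u$ translates each body $i$ with velocity $Kv^i$. Then $\dot e_k=0$. Taking $w=0$, we must show that $K\nu^T(v^i-v^j)>\beta$ for every pair.

In the far case, (5) gives $d-\epsilon>\|c\|/2$. The pair is safe, and

$$K\nu^T(v^i-v^j)\ge-4\sqrt l\,K\|c\|>-\frac{8V}{33L}(d-\epsilon)>-\alpha(d-\epsilon)=\beta.$$

In the near case, the choice of $\theta$ and (5) give

$$\nu^T(v^i-v^j)\ge\lambda\,\nu^Tc-\frac{\lambda\|c\|}{2\kappa}\ge\frac\lambda2\,\nu^Tc>0.$$

This suffices when $\gamma\ge1$, since then $\beta\le0$. When $\gamma<1$, Lemma 3 and (5) give $\lambda\ge(4\gamma)^{-\theta}\ge\gamma^{-\theta}/1.1$. Also, (10) gives

$$\frac{2}{\theta T}\le\frac{V}{80\sqrt l\,L}<\frac{K}{2.2}.$$

Since $b<1$, it follows that

$$K\nu^T(v^i-v^j)\ge\frac{K}{2.2}\,\gamma^{-\theta}\,\nu^Tc>\beta.$$

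*4) Continuity.* The cost is strictly convex in $u$, so the optimal input $u^*(x)$ is unique. Let $x_{(p)}\to x\in\mathcal X_0$, and let $u'$ be a limit point of $u^*(x_{(p)})$. By closedness of the graph, $u'\in\mathcal F(x)$.

For $\tau\in(0,1]$, the input $(1-\tau)u^*(x)+\tau\bar u$, with the same combination of multipliers, satisfies the barrier constraints strictly at $x$. It is therefore feasible at $x_{(p)}$ for large $p$. Passing to the limit, its cost at $x$ is at least that of $u'$. Letting $\tau\to0$ gives $u'=u^*(x)$. Since $\mathcal U$ is compact, $u^*$ is continuous. ∎

### C. Proof of Theorem 2

*1) A continuous approximate flow.* We use the following continuous dependence theorem [16, §8, Thm. 1]. Let $F$ be upper semi-continuous with nonempty, compact, convex values on an open set $\Omega$. Suppose every maximal solution from $x_0$ is defined on $[0,T]$. For each $\zeta>0$ there is $\xi>0$ with the following property. If a smooth field $F^*$ satisfies

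$$F^*(x)\in\operatorname{co}F\big((x+\xi B)\cap\Omega\big)\quad\text{on }\Omega,$$

then each of its solutions starting within $\xi$ of $x_0$ exists on $[0,T]$ and is uniformly within $\zeta$ of a solution of $F$ from $x_0$.

Apply this to the Filippov map $F$. Such fields $F^*$ exist for every $\xi$: combine values of $F$ using a sufficiently fine smooth partition of unity.

Let $\mathcal C$ be a compact set of $T$-recoverable states. A finite cover of $\mathcal C$ yields one field $F^*$ that works for all its points. Its flow $\Phi:[0,T]\times\mathcal C\to\Omega$ is continuous, and each path $\Phi(\cdot,x)$ is within $\zeta$ of a Filippov solution starting in $\mathcal C$.

On $\mathcal S$ we have

$$\|c^i-c^j\|\ge r^i+r^j+\epsilon\ge(m^i+m^j)/\kappa. \tag{15}$$

Let $\mathcal C'\subset\mathcal C$ be a compact subset of the interior of $\mathcal S$. Take $\zeta<\epsilon/2$ so small that the $\zeta$-neighborhood of $\mathcal C'$ lies in $\mathcal S$. By (15), recoverability and safety respectively give

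$$\Phi(T,\mathcal C)\subset\mathcal X_0,\qquad \Phi([0,T],\mathcal C')\subset\mathcal X_0. \tag{16}$$

*2) Proof of (a).* Fix all coordinates except $c^1$, subject to $\|c^i-c^j\|>m^i+m^j$ for $2\le i<j$. These choices form a nonempty open subset of $\mathbb R^{n-l}$. Let $\mathcal C$ be the ball $\|c^1-c^2\|\le\varrho$ in the remaining coordinates. For large $\varrho$, its boundary sphere $\mathcal C'$ lies in the interior of $\mathcal S$.

Suppose all of $\mathcal C$ is $T$-recoverable. By (16), the direction of $c^1-c^2$ at $\Phi(T,x)$ defines a continuous map from $\mathcal C$ to $\mathbb S^{l-1}$. Its restriction to $\mathcal C'$ is homotopic, through $\Phi(t,\cdot)$, to the initial direction map, which has degree one. A map of degree one cannot extend to the ball, a contradiction.

The projection of the nonrecoverable set along $c^1$ therefore contains a nonempty open subset of $\mathbb R^{n-l}$. Projection does not increase Hausdorff dimension, which proves (a).

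*3) Proof of (b).* Let $\mathcal M=(\mathbb S^{l-1})^{N-1}$, and define $\Gamma:\mathcal X_0\to\mathcal M$ by

$$\Gamma(x)=\left(\frac{c^{i+1}-c^i}{\|c^{i+1}-c^i\|}\right)_{i=1}^{N-1}.$$

Fix a point of $\mathcal Y$. For $s>0$ and $\omega\in\mathcal M$, let $x(s,\omega)$ be the state with

$$c^1=0,\qquad c^{i+1}=c^i+s2^{-i}\omega^i.$$

For $i<j$,

$$\|c^j-c^i\|\ge s\Big(2^{-i}-\sum_{k=i+1}^{j-1}2^{-k}\Big)=s2^{-(j-1)}.$$

Thus $x(s,\omega)\in\mathcal X_0$. Also, $\Gamma(x(s,\omega))=\omega$, and all reference points are within $s$ of each other.

Choose $s_1$ so large that $\mathcal C'=x(s_1,\mathcal M)$ lies in the interior of $\mathcal S$. For $0<s_0<s_1$, put $\mathcal C=x([s_0,s_1],\mathcal M)$. Consider the maps

$$\omega\mapsto\Gamma\big(\Phi(t,x(s,\omega))\big).$$

First increase $t$ from $0$ to $T$ with $s=s_1$. Then decrease $s$ from $s_1$ to $s_0$ with $t=T$. By (16), this is a homotopy starting at the identity of the closed connected manifold $\mathcal M$. The final map has degree one and is therefore onto.

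Consequently, for some $\omega$, all the vectors $c^{i+1}-c^i$ at $\Phi(T,x(s_0,\omega))$ point in the same direction, so their lengths add. This state is within $\zeta$ of $\mathcal S$. By (15), it satisfies

$$\|c^N-c^1\|\ge\sum_{i=1}^{N-1}\Big(\frac{m^i+m^{i+1}}{\kappa}-2\zeta\Big)\ge\frac L\kappa-2(N-1)\zeta.$$

Along the nearby Filippov solution, $\|c^N-c^1\|$ starts at no more than $s_0+2\zeta$ and ends at no less than $L/\kappa-2N\zeta$. It grows at rate at most $2\bar V$. Hence

$$2\bar VT\ge\frac L\kappa-s_0-(2N+2)\zeta.$$

Letting $\zeta\to0$ and then $s_0\to0$ proves (b). ∎
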